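# WHY IS THE THRESHOLD IN RECURSIVE PRETRAINING CUBIC? A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why must training time grow faster than cubically for a sequence of attention models to retain the tasks they pass to one another? Anonymous (2026) established this threshold for linear–quadratic regression, together with a persistent risk gap at fixed training time. We give a short, self-contained proof of both results. It rests on one function of the output gain and the attention scale, which is conserved on pure tasks and increases at an explicit rate on mixtures. Integrating this rate shows that the attention scale has order $(1+p(1-p)t)^{1/3}$, uniformly in the time $t$ and the quadratic fraction $p$. The recursion across generations then reduces to a telescoping sum. The same estimate improves the risk gap from $p_0/8$ to $4p_0/25$ and extends it to all polynomial schedules of degree at most three.

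## 1 INTRODUCTION

In recursive pretraining, each model starts from scratch and learns from tasks produced by the previous model. Anonymous (2026), which we call the *source paper*, analyzes this process for softmax attention on regression tasks with a linear and a quadratic part. Attention damps the quadratic part more strongly, so its share of the energy falls in every generation.

The main result of that paper has two halves, its Theorems 3 and 4. With a fixed training time, the quadratic part disappears and the risk on the original tasks stays bounded away from zero. With training time $Ar^\gamma$ in generation $r$, the quadratic part still disappears if $\gamma\le3$, and it survives if $\gamma>3$ and $A$ is large.

The difficulty lies in a planar gradient flow for an output gain $c$ and an attention scale $\beta$. The source paper uses separate arguments to confine this flow, to prove that it learns, to bound $\beta$ from above, and to bound $\beta$ from below. This suggests a question:

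*Does one quantity control the whole training trajectory?*

We show that it does. The velocities $\dot c$ and $\dot\beta/c$ are both affine in $c$. Eliminating $c$ between them leads to a quantity $H=1+\Phi(\beta)-c^2$ whose derivative is a product of nonnegative factors. The order of each factor can be read off, so we never need to know how closely the gain tracks its optimal value. Our contributions are the following.

- **One identity for the training dynamics.** The formula for $\dot H$ gives $\beta\ge1$ and matching upper and lower bounds on $\beta$. The loss bound follows by averaging in time (Lemma 4.3).
- **The known results at full strength.** We prove both theorems for every $d\ge2$ and for the flow in all parameters (Theorems 1 and 2). The proof uses calculus and basic facts about ordinary differential equations, and assumes no lemma of the source paper.
- **A risk gap under growing budgets.** The same estimates identify the limiting risk for $0<\gamma\le3$, where the source paper gives no lower bound. They also show that $A$ cannot be arbitrary when $\gamma>3$ (Theorem 3).

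## 2 RELATED WORK

**Recursive training.** Shumailov et al. (2024) describe the degradation of models trained on generated data, and Mobahi et al. (2020) show that repeated self-distillation progressively suppresses spectral components. Our setting and Theorems 1 and 2 are due to Anonymous (2026), whose predictor extends that of Collins et al. (2024). Theirs is the only earlier proof we know of. We keep its reduction to two variables, its factorization of the quadratic response, its odds recursion, its comparison with purely linear training, and two algebraic identities, its (C.49) and (D.31). All are derived again below. Its inequalities (C.60) and (D.23) compare $\dot\beta$ with $c\dot c$ for purely linear tasks and during an initial phase. They are the closest precursors of our identity.

**Balance laws.** Gradient flow on homogeneous networks conserves differences of squared layer norms (Du et al., 2018). Marcotte et al. (2025) classify conservation laws for an attention layer, and Rawal and DeWeese (2026) study layer imbalance when homogeneity fails. The idea of tracking an imbalance comes from this literature. The function $\Phi$ used here depends on the task law.

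**One-third exponents.** Liu et al. (2026a;b) obtain $t^{1/3}$ growth of softmax logits in teacher–student models, using an alignment ansatz and a loss of order $\beta^{-1}$. Here the loss at the best gain has order $\beta^{-2}$, and the same exponent appears because queries and keys are trained as separate factors.

**Bessel ratios.** The response coefficients below are the classical ratios $I_{s/2}/I_{s/2-1}$ of modified Bessel functions. Their decrease from $s$ to $s+2$ is the Turán-type inequality of Thiruvenkatachar and Nanjundiah (1951); see Baricz (2012) for its history. We prove the few properties we need and claim no novelty for them.

## 3 PRELIMINARIES

**Tasks.** Fix $d\ge2$, and write $\nu$ for the uniform probability measure on $\mathbb S^{d-1}$. For $p\in[0,1]$, let $P^{(p)}$ be the law of

$$f(x)=f_1(x)+f_2(x)=w^\top x+x^\top Wx .$$

Here $w$ is uniform on the sphere $\|w\|^2=d(1-p)$. Independently, $W$ is uniform among symmetric trace-free matrices with $\|W\|_{\rm F}^2=d(d+2)p/2$. These radii give $\|f_1\|_{L^2(\nu)}^2=1-p$ and $\|f_2\|_{L^2(\nu)}^2=p$. The two parts are orthogonal by parity. We call $p$ the *quadratic fraction*.

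**Model and training.** For $\theta=(Q,K,u,c)\in\mathbb R^{d\times d}\times\mathbb R^{d\times d}\times\mathbb R^d\times\mathbb R$, the population-context predictor and its loss under a task law $P$ are

$$F_\theta f(x)=c\,\frac{\int f(z)\,e^{(Qx)^\top(Kz+uf(z))}\,\mathrm d\nu(z)}{\int e^{(Qx)^\top(Kz+uf(z))}\,\mathrm d\nu(z)},\qquad L_P(\theta)=\tfrac12\,\mathbb E_{f\sim P}\|F_\theta f-f\|_{L^2(\nu)}^2 .$$

Training on $P$ means running $\dot\theta=-\nabla L_P(\theta)$ from $\theta(0)=(I,I,0,0)$.

**Recursion and clean risk.** Generation $r\ge1$ trains on $P_{r-1}$ for a time $T_r>0$ and ends at $\theta_r$. The next law $P_r$ is that of

$$F_{\theta_r}f\Big/\big(\mathbb E_{g\sim P_{r-1}}\|F_{\theta_r}g\|_{L^2(\nu)}^2\big)^{1/2},\qquad f\sim P_{r-1}.$$

The *clean risk* is $R(\theta)=2L_{P_0}(\theta)$.

**Notation.** We write $X\lesssim Y$ if $X\le CY$ for a positive constant $C$ depending only on $d$, and $X\asymp Y$ if also $Y\lesssim X$. Dots denote derivatives in $t$, and primes denote derivatives in $\beta$.

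## 4 MAIN RESULTS

### 4.1 Fixed Training Time

The following hypothesis is Assumption 4.2 of the source paper.

**Assumption 4.1** (Initial mixture)**.** $P_0=P^{(p_0)}$ for some $p_0\in(0,1)$.

We will see that every later law then has the form $P_r=P^{(p_r)}$.

**Theorem 1** (Risk gap; Anonymous, 2026, Theorem 3)**.** *Under Assumption 4.1, let $T_r=T>0$ for all $r$.*

*1. The first model satisfies $R(\theta_1)\to0$ as $T\to\infty$.*

*2. For each $T$, we have $p_r\le Cq_T^{\,r}$ for all $r$, where $C<\infty$ and $q_T\in(0,1)$ depend only on $d,p_0,T$. The parameters $\theta_r$ converge to the result of training on $P^{(0)}$ for time $T$, and*

$$\lim_{r\to\infty}R(\theta_r)\ge\frac{4p_0}{25}>\frac{p_0}{8}.$$

### 4.2 Growing Training Time

**Theorem 2** (Cubic threshold; Anonymous, 2026, Theorem 4)**.** *Under Assumption 4.1, let $T_r=Ar^\gamma$ with $A>0$ and $\gamma\ge0$.*

*1. If $\gamma\le3$, then $p_r\to0$.*

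*2. If $\gamma>3$, there is a finite $A_0=A_0(d,p_0,\gamma)$ such that, for all $A\ge A_0$ and $r\ge1$,*

$$p_r\ge p_0/2,\qquad R(\theta_r)\lesssim(1+T_r)^{-2/3}.$$

### 4.3 A Balance Identity for Gain and Attention Scale

Both theorems follow from four lemmas about a single generation, proved in Appendix A.2. The first two set up the planar system.

**Lemma 4.1** (Responses)**.** *There are smooth functions $a,\rho:(0,\infty)\to(0,1)$, depending only on $d$, such that at $\theta=(\sqrt\beta I,\sqrt\beta I,0,c)$,*

$$F_\theta(f_1+f_2)=c\,[a(\beta)f_1+b(\beta)f_2],\qquad b=a\rho .$$

*They have the following properties.*

*1. Both $a'$ and $\rho'$ are positive. On $[1,\infty)$, $a'\asymp\rho'\asymp\beta^{-2}$ and $1-\rho\asymp\beta^{-1}$.*

*2. For all $\beta>0$, we have $\rho\le a$, $\ \beta a'\le a$, and $4\rho\le\beta$.*

For a fixed $p\in[0,1]$, put

$$M=(1-p)a+pb,\qquad S=(1-p)a^2+pb^2,\qquad \sigma=p(1-p).$$

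By orthogonality, the loss under $P^{(p)}$ at these parameters satisfies

$$2L=(1-p)(1-ca)^2+p(1-cb)^2=1-2cM+c^2S. \tag{1}$$

**Lemma 4.2** (Planar flow)**.** *Training on $P^{(p)}$ is defined for all $t\ge0$. It has the form $\theta=(\sqrt\beta I,\sqrt\beta I,0,c)$, where $\beta,c>0$ for $t>0$ and*

$$\dot c=M-cS,\qquad \dot\beta=\frac{\beta c}{d}\,(2M'-cS'),\qquad (\beta,c)(0)=(1,0). \tag{2}$$

*The loss is nonincreasing, and $\int_0^\infty\dot c^2\,\mathrm dt\le L(0)=\frac12$.*

Since $S'>0$, we can define

$$\Phi_p(\beta)=2d\int_1^\beta\frac{S(v)}{vS'(v)}\,\mathrm dv,\qquad H=1+\Phi_p(\beta)-c^2 .$$

The integrand is chosen so that the terms quadratic in $c$ cancel in $\dot H$.

**Lemma 4.3** (Balance identity)**.** *Along the flow* (2)*,*

$$\dot H=4\sigma c\;\frac{a^3(1-\rho)\rho'}{S'}. \tag{3}$$

*Consequently, for all $p\in[0,1]$ and $t\ge0$,*

$$\beta\ge1,\qquad \beta^3\asymp1+\sigma t,\qquad L\lesssim(1+t)^{-2/3}. \tag{4}$$

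This is the origin of the exponent three. We have $H\asymp\beta^2$, while (3) has order $\sigma c/\beta$. Hence $H^{3/2}\asymp\beta^3$ grows at a rate of order $\sigma c$. When $p=0$, the quantity $H$ is conserved, and this gives the risk gap.

**Lemma 4.4** (Purely linear tasks)**.** *If $\beta\ge1$ and $a(\beta)^2\Phi_0(\beta)\le1$, then $\rho(\beta)<3/5$. Training on $P^{(0)}$ satisfies $cb<3/5$ at all times.*

### 4.4 Further Consequences

Because (4) is uniform as $p\to0$, it also describes the late stage of collapse. The function $a^2\Phi_0$ increases strictly from $0$ to $\infty$ on $[1,\infty)$. Let $\beta_*=\beta_*(d)$ be the point where it equals one.

**Theorem 3** (Risk gap for polynomial schedules)**.** *Under Assumption 4.1, let $T_r=Ar^\gamma$ with $A>0$. Suppose that $0<\gamma\le3$, or that $\gamma>3$ and $A<A_1$ for a suitable $A_1=A_1(d,p_0,\gamma)>0$. Then $p_r\to0$ geometrically, and*

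$$\lim_{r\to\infty}R(\theta_r)=p_0\big(1-\rho(\beta_*)\big)^2>\frac{4p_0}{25}.$$

In this range the limiting risk is independent of both $A$ and $\gamma$. Appendix B gives the proof.

**Remark 4.1.** The lemmas also supply all the analysis behind the two-temperature result of the source paper, its Theorem 5. We recall its argument. At two attention scales $0<\gamma_1<\gamma_2$, the vectors $(a(\gamma_j),b(\gamma_j))$ are linearly independent because $\rho'>0$. Some signed combination of them equals $(1,1)$, and the same combination of the two predictions is $cf$. Since $c>0$, normalization returns $f$. Every generation therefore repeats the first, whose clean risk is $\lesssim(1+T)^{-2/3}$ by (4).

## 5 DISCUSSION AND CONCLUSION

The risk gap and the cubic threshold both come from (3). The gap reflects the conservation of $H$ on linear tasks, and the threshold reflects its slow growth on mixtures. The table lists the arguments that are no longer needed.

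| Goal | Source paper | This paper |
|---|---|---|
| $\beta\ge1$ | Invariant region with a curved boundary (Lemma C.2) | Sign of (3) |
| Upper bound on $\beta$ | Two phases, split at $c=1$ (Lemma D.2) | Integral of (3) |
| Lower bound on $\beta$ | Gradient domination $\lVert\nabla L\rVert^2\ge kL^{5/2}$, for $p$ away from $0$ and $1$ (Lemma D.3) | The same integral, for all $p$ |
| Decay of the loss | Exclusion of stationary limit points (Lemma C.2), and gradient domination for the rate | Time average |
| Survival for $\gamma>3$ | Induction keeping $p_r$ where the estimates apply | Telescoping sum |
| Response estimates | Power series and expansions with remainders (Lemma C.1) | One integration by parts, a covariance sign, and dominated convergence |

Our argument concerns population contexts and gradient flow from the symmetric initialization, as do the two theorems it reproves. We do not revisit the source paper's separate results on unnormalized generation or its finite-horizon SGD approximations.

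# A PROOF OF THEOREMS 1 AND 2

Appendix A.1 deduces the theorems from Lemmas 4.1–4.4. Appendix A.2 proves the lemmas in order.

## A.1 PROOF OF THE THEOREMS

**Step 1: the recursion across generations.** Suppose that $P_{r-1}=P^{(p_{r-1})}$ with $0<p_{r-1}<1$, and let $(\beta_r,c_r)$ be the trained parameters. Generation multiplies $f_1$ and $f_2$ by positive deterministic numbers, the second being $\rho(\beta_r)$ times the first. Hence $P_r=P^{(p_r)}$ with $0<p_r<p_{r-1}$, and

$$y_r=\rho(\beta_r)^{2/3}\,y_{r-1},\qquad\text{where } y_r:=\Big(\frac{p_r}{1-p_r}\Big)^{1/3}.$$

We have $1-\rho^{2/3}\asymp1-\rho\asymp\beta^{-1}$. In generation $r$ we also have $\sigma=(1-p_{r-1})^2y_{r-1}^3$. Thus (4) gives

$$y_{r-1}-y_r\asymp\frac{y_{r-1}}{\beta_r}\asymp\big(y_{r-1}^{-3}+(1-p_{r-1})^2\,T_r\big)^{-1/3}.$$

Since $1-p_0\le1-p_{r-1}\le1$, there are constants $0<\lambda<1<\Lambda$, depending only on $d$ and $p_0$, such that

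$$\lambda\min\{y_{r-1},T_r^{-1/3}\}\;\le\;y_{r-1}-y_r\;\le\;\Lambda\,T_r^{-1/3}. \tag{A.1}$$

By (1) with $p=p_0$, the clean risk is

$$R(\theta_r)=(1-p_0)\big(1-c_ra(\beta_r)\big)^2+p_0\big(1-c_rb(\beta_r)\big)^2. \tag{A.2}$$

**Step 2: Theorem 1.** The first model trains on $P_0$, so $R(\theta_1)=2L\lesssim(1+T)^{-2/3}$, which proves part 1.

Put $\delta=\lambda\min\{1,T^{-1/3}/y_0\}\in(0,1)$. Since $y_{r-1}\le y_0$, (A.1) gives $y_r\le(1-\delta)y_{r-1}$. Therefore

$$p_r\le y_r^3\le y_0^3(1-\delta)^{3r}.$$

The vector field in (2) is smooth in $(\beta,c,p)$, so its solution at time $T$ is continuous in $p$. It follows that $\theta_r$ converges to the time-$T$ solution for $p=0$. There $cb<3/5$ by Lemma 4.4, so (A.2) converges to a limit of at least $(2/5)^2p_0$.

**Step 3: Theorem 2.** Let $y_\infty=\lim_r y_r$. Summing (A.1) gives

$$\lambda\sum_{r\ge1}\min\{y_\infty,A^{-1/3}r^{-\gamma/3}\}\;\le\;y_0-y_\infty\;\le\;\Lambda A^{-1/3}\sum_{r\ge1}r^{-\gamma/3}.$$

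If $\gamma\le3$, the left side is infinite unless $y_\infty=0$. Hence $p_r\to0$.

If $\gamma>3$, the right side tends to zero as $A\to\infty$. Choose $A_0$ so that it is at most $y_0-(p_0/(2-p_0))^{1/3}$ for $A\ge A_0$. Then $p_0/2\le p_r\le p_0$ for every $r$. Each weight in (A.2) is now at most twice the corresponding weight in (1) with $p=p_{r-1}$. By (4),

$$R(\theta_r)\le4L_{P_{r-1}}(\theta_r)\lesssim(1+T_r)^{-2/3}.\qquad\square$$

## A.2 PROOFS OF THE FOUR LEMMAS

*Proof of Lemma 4.1.* **Moments.** For an integer $s\ge2$, set

$$Z_s(\beta)=\int_0^\pi e^{\beta\cos\phi}\sin^{s-2}\phi\,\mathrm d\phi,$$

and let $\mathbb E_s$ denote expectation under the normalized integrand. Put $a_s=Z_s'/Z_s=\mathbb E_s\cos\phi<1$. Then $a_s'=\operatorname{Var}_s(\cos\phi)>0$.

Integration by parts gives $Z_s'=\beta Z_{s+2}/(s-1)$. Dividing by $Z_s$, and then taking the logarithmic derivative, we obtain

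$$a_s=\frac{\beta}{s-1}\,\frac{Z_{s+2}}{Z_s}>0,\qquad \frac{a_s'}{a_s}=\frac1\beta+a_{s+2}-a_s. \tag{A.3}$$

Since $\mathbb E_s\sin^2\phi=Z_{s+2}/Z_s$ and $\mathbb E_s\cos^2\phi=a_s'+a_s^2$, these identities read

$$\mathbb E_s\sin^2\phi=\frac{(s-1)a_s}{\beta},\qquad \mathbb E_s\cos^2\phi=\frac{a_s}{\beta}+a_sa_{s+2}. \tag{A.4}$$

**Responses.** Define $a=a_d$ and $\rho=a_{d+2}$. Under the probability measure proportional to $e^{\beta x^\top z}\mathrm d\nu(z)$, write $z=x\cos\phi+v\sin\phi$. The angle has the law above with $s=d$, and $v$ is an independent uniform unit vector in $x^\perp$. We have $\mathbb Ev=0$, and $\operatorname{tr}W=0$ gives $\mathbb E\,v^\top Wv=-x^\top Wx/(d-1)$. Hence $\mathbb Ef_1(z)=af_1(x)$ and, by (A.4),

$$\mathbb Ef_2(z)=\mathbb E_d\Big[\cos^2\phi-\frac{\sin^2\phi}{d-1}\Big]f_2(x)=a\rho\,f_2(x).$$

**Part 1.** The variable $U=\beta(1-\cos\phi)$ has mean $\beta(1-a_s)$ and variance $\beta^2a_s'$. The rescaled angle $\eta=\sqrt\beta\,\phi$ has density proportional to

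$$e^{-U}\big(\sqrt\beta\,\sin(\eta/\sqrt\beta)\big)^{s-2},\qquad 0<\eta<\pi\sqrt\beta .$$

On this interval, $2\eta^2/\pi^2\le U\le\eta^2/2$ and $\sqrt\beta\sin(\eta/\sqrt\beta)\le\eta$. By dominated convergence, as $\beta\to\infty$ the mean and variance of $U$ tend to those of $\eta^2/2$ under the density proportional to $e^{-\eta^2/2}\eta^{s-2}$ on $(0,\infty)$. Thus $\beta(1-a_s)$ and $\beta^2a_s'$ are positive continuous functions on $[1,\infty)$ with positive finite limits. Taking $s=d$ and $s=d+2$ proves part 1.

**Part 2.** Adding the two identities in (A.4) gives $sa_s\le\beta$, so $4\rho\le\beta$.

Next let $\xi=|\cos\phi|$. The conditional mean $\mathbb E_d[\cos\phi\mid\xi]=\xi\tanh(\beta\xi)$ increases with $\xi$, whereas $\sin^2\phi=1-\xi^2$ decreases. Their covariance is therefore nonpositive, and

$$\rho=\frac{\mathbb E_d[\cos\phi\,\sin^2\phi]}{\mathbb E_d\sin^2\phi}\le\mathbb E_d\cos\phi=a .$$

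The second identity in (A.3) now gives $\beta a'\le a$. $\square$

*Proof of Lemma 4.2.* The tasks are uniformly bounded, so the loss is smooth in $\theta$. Along the flow, $\dot L=-\|\dot\theta\|^2$, and hence $\int\|\dot\theta\|^2\,\mathrm dt\le L(0)=\frac12$. By Cauchy–Schwarz, $\|\theta(t)-\theta(0)\|\le\sqrt{t/2}$, so the solution exists for all time.

For an orthogonal matrix $O$, consider the linear isometry

$$(Q,K,u,c)\mapsto(OQO^\top,OKO^\top,Ou,c).$$

It fixes $\theta(0)$. It also preserves the loss, because $\nu$ is invariant under $O$ and $P^{(p)}$ is invariant under $f\mapsto f\circ O^\top$. By uniqueness of solutions, it fixes $\theta(t)$. Since $O$ is arbitrary, $\theta(t)=(qI,kI,0,c)$ for scalars $q,k,c$.

On this subspace the loss depends only on $\beta=qk$ and $c$. Since $\|I\|_{\rm F}^2=d$, the flow is

$$\dot q=-\frac kd\,\partial_\beta L,\qquad \dot k=-\frac qd\,\partial_\beta L,\qquad \dot c=-\partial_cL .$$

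Each of $q-k$ and $q+k$ solves a scalar homogeneous linear equation, with initial values $0$ and $2$ respectively. So $q=k>0$ and $\dot\beta=-(2\beta/d)\,\partial_\beta L$. Differentiating (1) yields (2). Finally, $\dot c+Sc=M>0$ and $c(0)=0$ imply $c>0$ for $t>0$. $\square$

*Proof of Lemma 4.3.* **The identity.** By (2),

$$\dot H=\frac{2cS}{S'}(2M'-cS')-2c(M-cS)=\frac{2c}{S'}\,(2M'S-MS').$$

In the last bracket, the terms with coefficients $(1-p)^2$ and $p^2$ cancel. What remains is

$$2M'S-MS'=2\sigma(a-b)(ab'-a'b)=2\sigma a^3(1-\rho)\rho'.$$

This proves (3). In particular $H\ge H(0)=1$, so $\Phi_p(\beta)\ge c^2\ge0$. As $\Phi_p$ is strictly increasing and vanishes at $1$, we conclude that $\beta\ge1$.

**Growth of $\beta$.** Let $\kappa=b(1)$. Along the flow we now have $\kappa\le b\le a\le1$, so $\kappa-c\le\dot c\le1-\kappa^2c$. Therefore

$$\kappa(1-e^{-t})\le c\le\kappa^{-2}. \tag{A.5}$$

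On $[1,\infty)$, Lemma 4.1 gives $b'=a'\rho+a\rho'\asymp\beta^{-2}$. Hence $S\asymp1$ and $S'\asymp\beta^{-2}$, uniformly in $p$. It follows that $\Phi_p'\asymp\beta$ and $1+\Phi_p\asymp\beta^2$. Since $H\ge1$ and $c$ is bounded,

$$H\asymp H+c^2=1+\Phi_p(\beta)\asymp\beta^2.$$

By (3), $\dot H\asymp\sigma c/\beta$, so the derivative of $H^{3/2}$ has order $\sigma c$. Integrating gives

$$H(t)^{3/2}-1\asymp\sigma\int_0^tc\,\mathrm ds. \tag{A.6}$$

By (A.5), the integral lies between $\kappa(t-1)$ and $\kappa^{-2}t$. Since $\kappa\sigma\le\frac14$, we obtain

$$\beta^3\asymp H^{3/2}\asymp1+\sigma\int_0^tc\,\mathrm ds\asymp1+\sigma t.$$

**Decay of the loss.** Equations (1) and (2) give

$$2SL=(M-cS)^2+S-M^2=\dot c^2+\sigma(a-b)^2.$$

Since $a-b\asymp\beta^{-1}$, this implies $L\lesssim\dot c^2+\sigma(1+\sigma t)^{-2/3}$. The loss is nonincreasing and $\int_0^\infty\dot c^2\,\mathrm dt\le\frac12$, so

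$$(1+t)L(t)\le\tfrac12+\int_0^tL(s)\,\mathrm ds\lesssim(1+\sigma t)^{1/3}\le(1+t)^{1/3}.\qquad\square$$

*Proof of Lemma 4.4.* For $p=0$ we have $S=a^2$, so $\Phi_0'=d\,a/(\beta a')\ge2$ by part 2 of Lemma 4.1. For $\beta\ge1$, the other two inequalities there give

$$a^2\Phi_0\ge2\rho^2(\beta-1)\ge2\rho^2(4\rho-1).$$

If $\rho\ge3/5$, the right side is at least $126/125>1$. This proves the first claim.

When training on $P^{(0)}$, every point with $ca=1$ is an equilibrium of (2). By uniqueness, the trajectory from $c=0$ never reaches such a point, so $ca<1$ throughout. Since $\sigma=0$, (3) gives $\Phi_0(\beta)=c^2$. Thus $a^2\Phi_0=(ca)^2<1$, and the first claim yields $cb=(ca)\rho<3/5$. $\square$

# B PROOF OF THEOREM 3

We first show that the quadratic fraction decays faster than the training time grows. The quantity $H$ is then asymptotically conserved, which determines the limiting model.

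**Step 1: geometric decay.** Put $\tau_r=T_r^{-1/3}=A^{-1/3}r^{-\gamma/3}$. Choose $r_0$, depending only on $\lambda$ and $\gamma$, such that $\tau_{r+1}\ge(1-\lambda)\tau_r$ for $r\ge r_0$. For $\gamma>3$, define

$$A_1=\Big(\frac{\lambda}{y_0}\sum_{r\ge r_0}r^{-\gamma/3}\Big)^3.$$

In both cases of the theorem, $\lambda\sum_{r\ge r_0}\tau_r>y_0$. The total decrease of $y_r$ is at most $y_0$, so (A.1) forces $y_{r-1}\le\tau_r$ for some $r\ge r_0$. At any such index, (A.1) gives

$$y_r\le(1-\lambda)y_{r-1}\le\tau_{r+1}.$$

The same therefore holds at every later index. Hence $p_r\le y_r^3$ decays geometrically, and $p_{r-1}T_r\to0$.

**Step 2: the limiting model.** By (4) and (A.5), the sequence $(\beta_r,c_r)$ is bounded, with $\beta_r\ge1$. By (A.6),

$$\Phi_{p_{r-1}}(\beta_r)-c_r^2\to0.$$

Since $T_r\to\infty$, the final training loss tends to zero by (4), and (1) gives $c_ra(\beta_r)\to1$.

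The function $\Phi_p(\beta)$ is jointly continuous in $(p,\beta)$. Every limit point $(\beta,c)$ thus satisfies $\Phi_0(\beta)=c^2$ and $ca(\beta)=1$, which forces $\beta=\beta_*$. Consequently $c_rb(\beta_r)\to\rho(\beta_*)$, and (A.2) converges to $p_0(1-\rho(\beta_*))^2$. Lemma 4.4 gives $\rho(\beta_*)<3/5$, so this limit exceeds $4p_0/25$. $\square$
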